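# Exact Step-Size Thresholds for Extragradient Methods That Average the Predictor and the Corrector in Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient method of Rezapour, Wang, and Zakeri combines its predictor and its corrector with weights $\beta$ and $1-\beta$, and is known to converge for normalized steps $\ell=\lambda\|A\|^2<1$. We ask how long the step can be. For the damped method with arbitrary nonexpansive mappings and an equilibrium constraint, the exact threshold is the root in $(1,2)$ of an explicit cubic. For solvable split feasibility problems without these extra constraints, it equals $1/(1-\beta)$ in two cases: for every constraint set, if $\beta\le2/3$ and there is no damping; and for every damping, if $\beta\le11/13$ and the constraint set is the whole space. These thresholds reach $3$ and $13/2$, whereas the predictor alone allows $2$ and the corrector alone allows $1$. For unconstrained smooth convex minimization, we find the threshold for all weights and all dampings. Without damping its largest value is $4$, so solvability of the feasibility problem itself lengthens the admissible step.

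## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A\colon H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of $\Omega=C\cap A^{-1}Q$. Put
$$f(x)=\tfrac12\|Ax-P_QAx\|^2,\qquad f_\alpha(x)=f(x)+\tfrac\alpha2\|x\|^2,\qquad \ell=\lambda\|A\|^2, \tag{1}$$
where $\lambda>0$ is a step size. Byrne's CQ algorithm [2, 3] replaces $x$ by the *predictor* $z=P_C(x-\lambda\nabla f(x))$ and converges weakly for $\ell<2$. Korpelevich's method [4] replaces $x$ by the *corrector* $y=P_C(x-\lambda\nabla f(z))$ and converges weakly for $\ell<1$. Quadratic examples show that both bounds are exact.

Ceng, Ansari, and Yao [5] used a convex combination of the two points. Rezapour, Wang, and Zakeri [6] first pass each point through its own mapping. With constant parameters, their method is
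$$\begin{cases}
x_0\in C,\qquad v_n=T_r(x_n-rMx_n),\\
z_n=P_C(v_n-\lambda\nabla f_{\alpha_n}(v_n)),\qquad y_n=P_C(v_n-\lambda\nabla f_{\alpha_n}(z_n)),\\
x_{n+1}=a_nx_0+(1-a_n)\big[(1-c)x_n+c(\beta Tz_n+\theta Sy_n)\big].
\end{cases}\tag{2}$$
Here $0<\beta<1$, $\theta=1-\beta$, and $0<c\le1$, with $c=1$ meaning no damping. The mappings $S,T\colon C\to C$ are nonexpansive, $T_r$ is the resolvent of a bifunction $\Theta$, and $M$ is inverse strongly monotone. Theorem 1 of [6] gives strong convergence for $\ell<1$ and $c<1$, provided $\|x_{n+1}-x_n\|\to0$.

That step bound is the one for the corrector alone and takes no account of $\beta$. This raises the question of the exact range of steps for a given $\beta$, and of whether the average can tolerate a longer step than either of its ingredients.

We call (2) *plain* if $S=T=I$, $\Theta=0$, and $M=0$. Our answers are as follows.

| Setting | Parameters | Threshold for $\ell$ |
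|---|---|---|
| Full scheme, solvable problem (Theorem 1) | all $\beta$; $c<1$ | root of $\theta(\ell-1)(\ell^2-\ell+2)=\beta(2-\ell)$ |
| Plain, solvable SFP, any $C$ (Theorem 2) | $\beta\le2/3$; $c=1$ | $1/\theta$ |
| Plain, $C=H_1$, smooth convex $f$ with a minimizer (Theorem 3) | all $\beta$ and $c$ | $1/\max\{\theta,\ c(\beta-\frac12)\}$ |
| Plain, solvable SFP, $C=H_1$ (Theorem 4) | $\beta\le11/13$; all $c$ | $1/\theta$ |

For $c=1$ the two restrictions on $\beta$ cannot be relaxed by much (Remark 1).

Several earlier results concern long steps. The forward-backward method admits $\ell<4$ under sufficient damping [7], but the effective step $c\ell$ then stays below $2$. Here $c\ell$ can approach $3$, $4$, and $13/2$. For $C=H_1$, the plain scheme is built on a two-stage Runge–Kutta step. Contractivity of such steps for convex gradients is studied in [8], and their long stability intervals are exploited for quadratic and nearly quadratic functions in [9]. Nonconstant gradient schedules can also have average step above $2$ [10, 11], whereas our scheme repeats a single step with two gradient evaluations. Sharp parameter ranges for other splitting methods appear in [12, 13].

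For long steps the distance to a solution can increase. For example, if $H_1=C=\mathbb R$, $A=I$, $Q=(-\infty,0]$, $c=1$, and $\beta\ell>2$, the plain step sends $1$ to $1-\beta\ell$, which is farther from the solution $0$. We therefore build Lyapunov functions from weighted sums of convexity and projection inequalities. This technique comes from performance estimation [14] and was applied to Korpelevich's method with short steps in [15, 16].

## 2. Preliminaries

We assume that $\alpha_n\ge0$, that $\sum\alpha_n<\infty$, and that one of the following holds:

- (H) $a_n\in(0,1)$, $a_n\to0$, and $\sum a_n=\infty$;
- (W) $a_n=0$ for all $n$.

**Definition 1.** Let $\Gamma\ne\emptyset$ be the solution set. A scheme *converges* if, for all $x_0\in C$ and all such sequences, $x_n\to P_\Gamma x_0$ in norm under (H), and $x_n$ tends weakly to a point of $\Gamma$ under (W). A number $\ell^*$ is the *threshold* for a class of problems if the scheme converges on the whole class when $\ell<\ell^*$, and fails on some member for each $\ell>\ell^*$.

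Except where $A$ and $Q$ appear explicitly, $f$ may be any convex function on $H_1$ with an $L_f$-Lipschitz gradient whose global minimum is attained in $C$. In that case $\ell=\lambda L_f$, and $\Omega$ is the set of global minimizers lying in $C$. Put $\varphi=\lambda(f-\min f)$ and $G=\nabla\varphi$, so that $\varphi$ and $G$ vanish on $\Omega$. For every $L\ge\ell$ we have [17]
$$\tfrac1{2L}\|Gu-Gv\|^2\le\varphi(u)-\varphi(v)-\langle Gv,u-v\rangle\le\tfrac L2\|u-v\|^2,\tag{3}$$
$$\|Gu-Gv\|^2\le L\langle Gu-Gv,u-v\rangle.\tag{4}$$
In particular $\|Gu\|^2\le2\ell\varphi(u)$, so $\sqrt\varphi$ is Lipschitz. If $u=P_C(x-g)$ and $p\in C$, then $\langle x-g-u,u-p\rangle\ge0$, that is,
$$\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2-2\langle g,u-p\rangle.\tag{5}$$
We use Opial's lemma and the demiclosedness principle for nonexpansive mappings as stated in [17]. The letters $\varepsilon$ and $K$ denote positive constants that may change from line to line.

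The bifunction $\Theta\colon C\times C\to\mathbb R$ satisfies the usual conditions: it vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The mapping $M\colon C\to H_1$ is $\alpha$-inverse strongly monotone. We write $\mathrm{GEP}(\Theta,M)$ for the set of $x\in C$ with $\Theta(x,u)+\langle Mx,u-x\rangle\ge0$ for all $u\in C$.

**Lemma 1** (see [18, 19]). *For $r>0$ and $x\in H_1$, exactly one point $v=T_rx\in C$ satisfies $r\Theta(v,u)+\langle u-v,v-x\rangle\ge0$ for all $u\in C$. The mapping $T_r$ is firmly nonexpansive, and $\|T_rx-T_{r'}x\|\le r^{-1}|r-r'|\,\|T_rx-x\|$.*

Thus $\mathrm{GEP}(\Theta,M)=\mathrm{Fix}(T_r(I-rM))$.

**Lemma 2** (see [20]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\delta_n)s_n+\delta_nt_n$, where $\delta_n\in(0,1)$ and $\sum\delta_n=\infty$. Suppose that $\limsup_jt_{n_j}\le0$ along every subsequence with $\liminf_j(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

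The next lemma handles the anchor and the regularization in all our theorems.

**Lemma 3.** *Let $\Gamma\subset C$ be nonempty, closed, and convex. Let $\Phi_n\colon C\to C$, $R_n\colon C\to[0,\infty)$, and $W\colon C\to\mathbb R$, and put $E_p(x)=\|x-p\|^2+W(x)$. Suppose that, for all $n$, all $x,u\in C$, and all $p\in\Gamma$:*

*(i) $\varepsilon\|x-p\|^2\le E_p(x)\le K\|x-p\|^2$ and $E_p(\Phi_nx)\le E_p(x)-\varepsilon R_n(x)^2$;*

*(ii) $\|\Phi_nx-x\|\le KR_n(x)$, $|W(x)|\le KR_n(x)^2$, and*
$$|W(u)-W(\Phi_nx)|\le K\big(R_n(x)+\|u-\Phi_nx\|\big)\|u-\Phi_nx\|;$$

*(iii) if $u_j\rightharpoonup u$ and $R_{n_j}(u_j)\to0$, then $u\in\Gamma$.*

*Let $\{x_n\}\subset C$ satisfy $x_{n+1}=a_nx_0+(1-a_n)\Phi_nx_n+\xi_n$ with $\|\xi_n\|\le K\alpha_n(1+\|x_n\|)$. Then $\{x_n\}$ converges in the sense of Definition 1.*

*Proof.* Fix $p\in\Gamma$, with $p=P_\Gamma x_0$ under (H). Write $u_n=\Phi_nx_n$, $E_n=E_p(x_n)$, and $R_n=R_n(x_n)$. By (i), $\|u_n-p\|\le K\|x_n-p\|$. Hence $x_{n+1}-u_n=a_n(x_0-u_n)+\xi_n$ has norm at most $K(a_n+\alpha_n)(1+\|x_n-p\|)$. Expanding the square and using (ii) and Young's inequality, we get
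$$E_{n+1}-E_p(u_n)\le2a_n\langle x_0-p,u_n-p\rangle-2a_n\|u_n-p\|^2+\tfrac\varepsilon2R_n^2+K(a_n^2+\alpha_n)(1+E_n),$$
with $\varepsilon$ as in (i). Also $2\|u_n-p\|^2\ge\|x_n-p\|^2-KR_n^2$. Since $a_n\to0$, for large $n$ and a smaller $\varepsilon$,
$$E_{n+1}\le(1-\varepsilon a_n)E_n-\varepsilon R_n^2+2a_n\langle x_0-p,u_n-p\rangle+Ka_n^2+K\alpha_n(1+E_n).\tag{6}$$
As $2\langle x_0-p,u_n-p\rangle\le\frac\varepsilon2E_n+K$, this implies $1+E_{n+1}\le(1+K\alpha_n)(1+\max\{E_n,K\})$. So $\{E_n\}$ and $\{x_n\}$ are bounded.

Under (W), (6) shows that $E_n$ converges and $R_n\to0$. Then $W(x_n)\to0$, so $\|x_n-p\|$ converges for every $p\in\Gamma$. Now apply (iii) and Opial's lemma.

Under (H), the numbers $s_n=E_n+K\sum_{i\ge n}\alpha_i$ satisfy
$$s_{n+1}\le(1-\varepsilon a_n)s_n-\varepsilon R_n^2+a_n\big(2\langle x_0-p,u_n-p\rangle+o(1)\big).$$
Along a subsequence as in Lemma 2 we therefore have $R_{n_j}\to0$. By (ii) and (iii), the weak cluster points of $\{u_{n_j}\}$ lie in $\Gamma$, so $\limsup_j\langle x_0-p,u_{n_j}-p\rangle\le0$. Lemma 2 gives $x_n\to p$. □

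All the operations in (2) are Lipschitz. Hence (2) has the form required in Lemma 3, with $\Phi_n$ equal to its step for $a_n=\alpha_n=0$.

For $x\in C$, we describe one plain step by the following notation:
$$\begin{gathered}
g_0=Gx,\quad z=P_C(x-g_0),\quad g_1=Gz,\quad y=P_C(x-g_1),\\
s=x-z,\quad w=y-z,\quad e=g_0-g_1,\quad m=s-g_0,\quad d=s-\theta w,\\
x^+=\Psi x=(1-c)x+c(\beta z+\theta y)=x-cd,\quad g_2=Gx^+,\quad h=g_0-g_2.
\end{gathered}\tag{7}$$
The vector $m$ is normal to $C$ at $z$. From this and the nonexpansiveness of $P_C$,
$$\langle g_0,s\rangle\ge\|s\|^2,\qquad\langle m,w\rangle\le0,\qquad\|w\|\le\|e\|\le\ell\|s\|\le\ell\|g_0\|.\tag{8}$$
Call a function of $x$ *admissible* if it is a linear combination of $\varphi(x)$, $\|g_0\|^2$, $\langle g_0,s\rangle$, and $\|s\|^2$.

**Lemma 4.** *The plain scheme converges, with $\Gamma=\Omega$, in each of the following cases.*

*(a) For some admissible $W$, we have $E_p(x)\ge\varepsilon\|x-p\|^2$ and $E_p(x^+)\le E_p(x)-\varepsilon\varphi(x)$ for all $x\in C$ and $p\in\Omega$.*

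*(b) For some admissible $V\ge0$, we have $V(x^+)\le V(x)-\varepsilon\|e\|^2$ for all $x\in C$.*

*Proof.* (a) Take $\Phi_n=\Psi$ and $R_n=\sqrt\varphi$ in Lemma 3. The quantities $\sqrt{\varphi(x)}$, $g_0$, $s$, and $d$ are Lipschitz in $x$ and are bounded in norm by $K\sqrt{\varphi(x)}$. This gives (ii) and the upper bound in (i). Weak lower semicontinuity of $\varphi$ gives (iii).

(b) By convexity and (8),
$$\langle g_0,z-p\rangle\ge\varphi(x)-\langle g_1+e,s\rangle\ge\varphi(z)-\langle e,s\rangle,\qquad\langle g_1,y-p\rangle\ge\varphi(z)+\langle s-e,w\rangle.$$
By (5), both $\|z-p\|^2$ and $\|y-p\|^2$ are then at most $\|x-p\|^2-\frac12\|s\|^2-2\varphi(z)+2\|e\|^2$. Since $\sqrt{\varphi(x)}\le\sqrt{\varphi(z)}+K\|s\|$, it follows that
$$\|x^+-p\|^2\le\|x-p\|^2-\varepsilon\varphi(x)+2\|e\|^2.$$
So (a) holds with $W$ a large multiple of $V$. □

## 3. Weak and Strong Convergence Results

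We begin with the full scheme. The polynomial
$$\chi(\ell)=\theta(\ell-1)(\ell^2-\ell+2)-\beta(2-\ell)$$
is strictly increasing, and $\chi(1)<0<\chi(2)$. Let $\ell_0(\beta)\in(1,2)$ be its root. For instance, $\ell_0(1/2)\approx1.296$, and $\ell_0(\beta)\to2$ as $\beta\to1$.

**Theorem 1.** *Let $0<c<1$ and $0<r<2\alpha$. For the class of problems with*
$$\Gamma=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)\cap\Omega\cap\mathrm{GEP}(\Theta,M)\ne\emptyset,$$
*the threshold of scheme (2) is $\ell_0(\beta)$. No assumption on $\|x_{n+1}-x_n\|$ is needed.*

*Proof.* Let $\ell<\ell_0(\beta)$ and $p\in\Gamma$. We use $\ell$ only as a Lipschitz bound for $G$, so we may assume $\ell\ge1$. Given $x\in C$, put $v=T_r(x-rMx)$ and use the notation (7) at the point $v$. By (4) and (5),
$$\|z-p\|^2-\|v-p\|^2\le-\|s\|^2+2\langle g_0,s\rangle-\tfrac2\ell\|g_0\|^2\le-\tfrac{2-\ell}\ell\|g_0\|^2.$$
From $\|y-p\|\le\|v-g_1-p\|$ and $\langle g_1,z-p\rangle\ge\|g_1\|^2/\ell$, we obtain
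$$\|y-p\|^2-\|v-p\|^2\le-2\langle g_1,s\rangle-\tfrac{2-\ell}\ell\|g_1\|^2.$$
By (8), we can write $\langle g_1,s\rangle=-t\|s\|^2$ with $t\le\ell-1$, and then $\|g_1\|^2\ge t^2\|s\|^2$. The function $2t-\frac{2-\ell}\ell t^2$ increases for $t\le\ell-1$. Its value at $\ell-1$ is $(\ell-1)(\ell^2-\ell+2)/\ell\ge0$. Since $\|s\|\le\|g_0\|$, we conclude that
$$\beta\|z-p\|^2+\theta\|y-p\|^2\le\|v-p\|^2+\frac{\chi(\ell)}\ell\|Gv\|^2,\qquad\chi(\ell)<0.\tag{9}$$
Lemma 1 gives
$$\|v-p\|^2\le\|x-p\|^2-r(2\alpha-r)\|Mx-Mp\|^2-\|x-v-r(Mx-Mp)\|^2,$$
which is at most $\|x-p\|^2-\varepsilon\|x-v\|^2$. Put $u=\beta Tz+\theta Sy$ and $\Phi x=(1-c)x+cu$. Applying the identity for the squared norm of a convex combination twice, we get $\|\Phi x-p\|^2\le\|x-p\|^2-\varepsilon R(x)^2$, where
$$R(x)^2=\|x-v\|^2+\|Gv\|^2+\|Tz-Sy\|^2+\|x-u\|^2.$$
Thus (i) and (ii) of Lemma 3 hold with $W=0$.

By (8), the points $v,z,y,Tz,Sy$ all lie within $KR(x)$ of $x$. So $\|x-Sx\|$, $\|x-Tx\|$, $\|x-v\|$, and $\|Gx\|$ are at most $KR(x)$. Demiclosedness, together with $\varphi(x)\le\langle Gx,x-p\rangle$, gives (iii). Hence (2) converges.

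Now let $\ell>\ell_0(\beta)$. Take $C=H_1=\mathbb R^2$, $A(\xi,\eta)=\xi$, $Q=\{0\}$, $\Theta=0$, $M=0$, and $\alpha_n=0$. For a unit vector $x_0=(\xi,\eta)$ we have $z_0=((1-\ell)\xi,\eta)$ and $y_0=((1-\ell+\ell^2)\xi,\eta)$. Therefore
$$\varrho:=\beta\|z_0\|+\theta\|y_0\|=1+\tfrac12\ell\chi(\ell)\xi^2+O(\xi^4),$$
which exceeds $1$ for small $\xi\ne0$. Define $Su=Tu=\varrho^{-1}\|u\|x_0$. This is a contraction, and $\Gamma=\{0\}$. But $\beta Tz_0+\theta Sy_0=x_0$, so $x_n=x_0$ for all $n$. □

For the plain scheme, one obstruction is always present.

**Example 1.** Let $\theta\ell\ge1$. Take $C=H_1=H_2=\mathbb R^2$, $Q=\{0\}$, $A=\mathrm{diag}(1,(\theta\ell)^{-1/2})$, and $\alpha_n=0$. On an eigenvector of $G$ with eigenvalue $t$, the mapping $\Psi$ acts as multiplication by $1-c(t-\theta t^2)$. The vector $x_0=(0,1)$ has eigenvalue $1/\theta$. So $x_n=x_0\notin\Omega$ for all $n$.

For $\beta\le2/3$ and no damping, this is the only obstruction.

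**Theorem 2.** *Let $c=1$ and $0<\beta\le2/3$. The plain scheme converges for every solvable SFP, with arbitrary $C$, if and only if $\ell<1/\theta$.*

*Proof.* Necessity is Example 1. Put $L=1/\theta\in(1,3]$ and let $\ell<L$. We apply Lemma 4(b) to
$$V(x)=\tfrac35\varphi(x)+\tfrac15\langle m,s\rangle+\tfrac L2\|s\|^2.$$
This function is admissible. It is nonnegative because $\varphi(x)-\langle g_0,s\rangle+\frac L2\|s\|^2\ge\varphi(z)\ge0$.

Let $z^+,s^+,m^+$ be the quantities $z,s,m$ computed at $x^+$. Put
$$u=z-z^+,\qquad q=e-w,\qquad j=u-d+h.$$
Since $x^+=z+\theta w$, we have
$$s=\theta w+d,\qquad s^+=\theta w+u,\qquad m^+=m+j,\qquad x-g_1-y=m+q.$$
By (3) and (4), the following four numbers are nonnegative:
$$\begin{aligned}
I_0&=\varphi(x)-\varphi(x^+)-\langle g_2,d\rangle-\tfrac\theta2\|h\|^2,\\
I_1&=\langle e,Ls-e\rangle=\langle w+q,Ld-q\rangle,\\
I_2&=\langle g_2-g_1,L(x^+-z)-(g_2-g_1)\rangle=\langle w+q-h,h-q\rangle,\\
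I_3&=\langle h,Ld-h\rangle.
\end{aligned}$$
Moreover, $I_1\ge(L/\ell-1)\|e\|^2$.

The vectors $m+q$, $m$, and $m^+$ are normal to $C$ at $y$, $z$, and $z^+$, respectively. As $\theta\ge1/3$, it follows that
$$\begin{aligned}
N={}&\Big\langle m+q,\ \tfrac25(y-x)+\tfrac{(3\theta-1)(1+\theta)}5(y-z)+\tfrac45(y-z^+)\Big\rangle\\
&+\Big\langle m,\ \tfrac{\theta(3\theta-1)}5(z-y)+\tfrac32(z-z^+)\Big\rangle\\
&+\Big\langle m^+,\ \big(1+\tfrac\theta5\big)(z^+-y)+\big(\tfrac32-\tfrac\theta5\big)(z^+-z)\Big\rangle\ \ge\ 0.
\end{aligned}$$
Using $y-x=\beta w-d$ and $y-z^+=w+u$, we rewrite this as
$$N=-\tfrac15\langle m,2d+u\rangle+\Big\langle q,\big(1+\tfrac{3\theta^2}5\big)w+\tfrac{4u-2d}5\Big\rangle-\Big\langle j,\big(1+\tfrac\theta5\big)w+\tfrac52u\Big\rangle.$$
On the other hand, $g_2=\theta w+d-m-h$, so
$$\begin{aligned}
V(x)-V(x^+)={}&\tfrac35\Big[I_0+\langle\theta w+d-m-h,d\rangle+\tfrac\theta2\|h\|^2\Big]\\
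&+\tfrac15\big[\langle m,d-u\rangle-\langle j,\theta w+u\rangle\big]+\langle w,d-u\rangle+\tfrac L2\big(\|d\|^2-\|u\|^2\big).
\end{aligned}$$
Subtract $\frac35I_0+\frac{3\theta^2}5I_1+I_2+(1-\frac{3\theta}5)I_3+N$. All terms containing $m$ or $w$ cancel. Completing two squares in what remains, we obtain
$$\begin{aligned}
V(x)-V(x^+)={}&\tfrac35I_0+\tfrac{3\theta^2}5I_1+I_2+\big(1-\tfrac{3\theta}5\big)I_3+N\\
&+\tfrac35\big\|\theta q-\tfrac d2\big\|^2+\big\|h-q+\tfrac{2u-d}5\big\|^2+\tfrac1{100}\Lambda_L,
\end{aligned}\tag{10}$$
where
$$\begin{aligned}
\Lambda_L={}&(50L+41)\|d\|^2+(214-50L)\|u\|^2+(100-30/L)\|h\|^2\\
&-214\langle d,u\rangle-(100L-40)\langle d,h\rangle+150\langle u,h\rangle.
\end{aligned}$$
For fixed $d,u,h$, this expression is concave in $L$. Its coefficient matrices at $L=1$ and $L=3$ are
$$\begin{pmatrix}91&-107&-30\\-107&164&75\\-30&75&70\end{pmatrix},\qquad\begin{pmatrix}191&-107&-130\\-107&64&75\\-130&75&90\end{pmatrix}.$$
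Their leading principal minors are $91,\ 3475,\ 65275$ and $191,\ 775,\ 275$. Hence $\Lambda_L\ge0$ for $1\le L\le3$. Now (10) gives $V(x)-V(x^+)\ge\frac{3\theta^2}5(L/\ell-1)\|e\|^2$, as required. □

For general convex functions on the whole space, there is exactly one further obstruction, an orbit of period two.

**Theorem 3.** *Let $C=H_1$, $0<\beta<1$, and $0<c\le1$. The plain scheme converges for every convex $f$ that has an $L_f$-Lipschitz gradient and a minimizer if and only if $\ell=\lambda L_f$ satisfies*
$$\theta\ell<1\qquad\text{and}\qquad c(2\beta-1)\ell<2.\tag{11}$$
*The threshold is the same for the subclass of functions (1) that attain their minimum, the SFP being allowed to have no solution.*

*Proof.* Assume (11), and put $\mu=1/\ell$, $\nu=\mu-c(\frac12-\theta)$, and $\kappa=(1-c)/(c\theta)$. Then (11) says exactly that $\mu>\theta$ and $\nu>0$. Let
$$V(x)=\kappa\varphi(x)+\tfrac12\|Gx\|^2,\qquad\sigma=\tfrac12(g_0+g_2),\qquad t=g_2-g_1.$$
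Here $s=g_0$ and $w=e=h+t$, so $d=\sigma+(\frac12-\theta)h-\theta t$. By (3) and (4), the following are nonnegative:
$$\begin{aligned}
I_0&=\varphi(x)-\varphi(x^+)-c\langle g_2,d\rangle-\tfrac\mu2\|h\|^2,\\
I_1&=\langle h,x-x^+-\mu h\rangle=c\langle\sigma,h\rangle-c\theta\langle h,t\rangle-\nu\|h\|^2,\\
I_2&=\langle t,x^+-z-\mu t\rangle=(1-c)\langle\sigma,t\rangle+\big(\tfrac{1-c}2+c\theta\big)\langle h,t\rangle-(\mu-c\theta)\|t\|^2.
\end{aligned}$$
We have $V(x)-V(x^+)=\kappa\big(I_0+c\langle\sigma,d\rangle-\frac12I_1\big)+\langle\sigma,h\rangle$. Substituting for $d$, we find
$$V(x)-V(x^+)=\kappa I_0+I_1+I_2+\tfrac{1-c}\theta\|\sigma-\theta t\|^2+(\mu-\theta)\|t\|^2+\big(1+\tfrac\kappa2\big)\nu\|h\|^2.\tag{12}$$
The right-hand side is at least $\varepsilon\|e\|^2$, so Lemma 4(b) applies.

For the converse, Example 1 leaves only the case $c(2\beta-1)\ell\ge2$, in which $\ell>2$. For $0\le\delta<1$, let $f\colon\mathbb R\to\mathbb R$ be even, with $f'(x)=x$ on $[0,1]$ and $f'(x)=1+\delta(x-1)$ for $x\ge1$. For $\delta=0$ this is the Huber function, a familiar extremal example [14]. The mapping $\Psi$ is odd and continuous, and
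$$\Psi(1)=1-c\ell\big(2\beta-1-\theta\delta(\ell-2)\big),\qquad\lim_{x\to\infty}\frac{\Psi(x)}x=1-c\delta\ell+c\theta\delta^2\ell^2.$$
If $c(2\beta-1)\ell=2$, then $\delta=0$ gives $\Psi(1)=-1$. If $c(2\beta-1)\ell>2$, then for small $\delta>0$ we have $\Psi(1)<-1$ while the limit is positive. Hence $\Psi(x_0)=-x_0$ for some $x_0>1$. In both cases the scheme with $a_n=\alpha_n=0$ has an orbit of period two.

Finally, let $\delta=1/(1+b^2)$ with $b>0$. Up to an additive constant, $f$ is then the function (1) for $Ax=(x,0)$ and $Q=\{(\xi,\eta):\eta\ge b+|\xi|/b\}$. This proves the last assertion. □

The SFP in this last example has no solution. We now show that solvability rules out such behaviour on a much longer range of steps.

**Theorem 4.** *Let $C=H_1$, $0<c\le1$, and $0<\beta\le11/13$. The plain scheme converges for every solvable SFP if and only if $\ell<1/\theta$.*

*Proof.* Necessity is Example 1. For $\beta\le3/4$, the first inequality in (11) implies the second, and Theorem 3 applies. So let $L=1/\theta\in[4,13/2]$ and $\ell<L$. Put
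$$k=L-2\in[2,9/2],\qquad P=k^2-1,\qquad\eta=1-c,\qquad\gamma=k+\frac{\eta(2k^2-1)}c.$$

We first write the projection inequality for $Q$ in a form that retains more information than (3). Define
$$\rho(u)=\sqrt\lambda\,(I-P_Q)Au,\qquad\tau(u)=(LI-\lambda AA^*)^{1/2}\rho(u).$$
Since $Gu=\sqrt\lambda A^*\rho(u)$, we have $L\langle\rho(u),\rho(v)\rangle=\langle Gu,Gv\rangle+\langle\tau(u),\tau(v)\rangle$. In particular,
$$\|\tau(u)\|^2=2L\varphi(u)-\|Gu\|^2\ge2(L-\ell)\varphi(u).\tag{13}$$
Multiplying $\langle Av-P_QAv,P_QAv-P_QAu\rangle\ge0$ by $L\lambda$ gives
$$[v,u]:=\langle Gv,L(v-u)-(Gv-Gu)\rangle-\langle\tau(v),\tau(v)-\tau(u)\rangle\ge0.$$

Let $p\in\Omega$. Then $Gp=0$ and $\tau(p)=0$; the second equality is where solvability enters. Write $\tau_0,\tau_1,\tau_2$ for $\tau(x),\tau(z),\tau(x^+)$, and put $D=Ld=(k+1)g_0+g_1$. Then
$$\begin{aligned}
{}[x,p]&=L\langle g_0,x-p\rangle-\|g_0\|^2-\|\tau_0\|^2,\\
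[z,p]&=L\langle g_1,x-p\rangle-L\langle g_0,g_1\rangle-\|g_1\|^2-\|\tau_1\|^2,\\
[x^+,z]&=\langle g_2,h+\eta D\rangle-\langle\tau_2,\tau_2-\tau_1\rangle,\\
[z,x^+]&=-\langle g_1,h+\eta D\rangle-\langle\tau_1,\tau_1-\tau_2\rangle,\\
[x^+,x]&=\langle g_2,h-cD\rangle-\langle\tau_2,\tau_2-\tau_0\rangle.
\end{aligned}$$
Add these with the weights $k+1$, $1$, $k(k-1)$, $k-1$, and $\gamma$. Substitute $g_1=D-(k+1)g_0$ and $g_2=g_0-h$, and use
$$L\langle D,x-p\rangle=\tfrac{L^2}{2c}\big(\|x-p\|^2-\|x^+-p\|^2\big)+\tfrac c2\|D\|^2.$$
The weighted sum then equals
$$\tfrac1{2c}\big(\mathcal E(x)-\mathcal E(x^+)\big)-\tfrac12\Lambda-\Lambda'-\tfrac\gamma2\|\tau_2-\tau_0\|^2\ \ge\ 0,\tag{14}$$
where
$$\begin{aligned}
\mathcal E(x)&=L^2\|x-p\|^2+(2k^2-1)\|Gx\|^2+c(\gamma-2k-2)\|\tau(x)\|^2,\\
\Lambda&=(c+2k\eta)\|D\|^2-2(1+\eta P)\langle D,h\rangle+\tfrac{1+2\eta P}c\|h\|^2,\\
\Lambda'&=k\|\tau_1\|^2-P\langle\tau_1,\tau_2\rangle+(k^2+1)\|\tau_2\|^2.
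\end{aligned}$$

With $X=\eta P\ge0$, the determinant of the coefficient matrix of $\Lambda$ is
$$\tfrac\eta c\big(X^2-(P-4k)X+2k\big)\ge\tfrac\eta c\big(X^2-\tfrac54X+4\big)\ge0.$$
So $\Lambda\ge0$. The form $\Lambda'$ is positive definite exactly when $(k^2-1)^2<4k(k^2+1)$, that is, when $k+1/k<2+2\sqrt2$. This holds because $k+1/k\le85/18$. By (13) and (14), there is $\varepsilon>0$ with
$$\mathcal E(x)-\mathcal E(x^+)\ge\varepsilon\varphi(x^+).\tag{15}$$

It remains to bound $\mathcal E$ from below. Since $c\gamma\ge k$, the coefficient of $\|\tau(x)\|^2$ is at least $-L$. Using $[x,p]\ge0$, we get
$$\begin{aligned}
\mathcal E(x)&\ge L^2\|x-p\|^2-L^2\langle g_0,x-p\rangle+(2k^2-1+L)\|g_0\|^2\\
&\ge\tfrac{L^2}2\|x-p\|^2+\big(\tfrac32k^2-k-1\big)\|g_0\|^2\ \ge\ \tfrac{L^2}2\|x-p\|^2.
\end{aligned}$$
Put $E_p=(\mathcal E+\varepsilon\varphi)/L^2$. By (13), the function $E_p(x)-\|x-p\|^2$ is admissible and independent of $p$. By (15), $E_p(x^+)\le E_p(x)-\varepsilon L^{-2}\varphi(x)$. Lemma 4(a) completes the proof. □

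**Remark 1.** For $c=1$, some restriction on $\beta$ is necessary in Theorems 2 and 4.

(i) Let $\beta>1/2$, $C=[-1,1]\subset\mathbb R$, $A=I$, $Q=\{0\}$, and $x=2\beta-1$. If $\ell\ge2\beta/(2\beta-1)$, then $z=-1$, $y=1$, and $\Psi x=-x$, which gives an orbit of period two. So the formula in Theorem 2 is false for $\beta>1/\sqrt2$. Combined with Example 1, this places the supremum over $\beta$ of the thresholds for arbitrary $C$ in $[3,\,2+\sqrt2]$.

(ii) If $\beta\ge7/8$, the equation $1-t+\theta t^2=-1$ has a root $t\le4<1/\theta$. The corresponding quadratic problem has an orbit of period two, so the formula in Theorem 4 is false for these $\beta$.

We have not determined the thresholds outside the parameter ranges of Theorems 2 and 4, nor the behaviour at the endpoint $\ell=\ell_0(\beta)$ in Theorem 1.

## 4. Applications

The first corollary restores the variable parameters and the strict pseudocontraction of [6, Theorem 1]. It enlarges the range of steps there and removes the proviso $\|x_{n+1}-x_n\|\to0$.

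**Corollary 1.** *Let $T\colon C\to C$ be $k$-strictly pseudocontractive, and let $\Gamma\ne\emptyset$ be as in Theorem 1. In step $n$ of (2), replace $T$ by $(1-\gamma_n)I+\gamma_nT$, where $\inf\gamma_n>0$ and $\gamma_n\le1-k$. Let $(\ell,\beta,c,r)$ vary with $n$ in a compact subset of*
$$\{0<\beta<1,\quad0<\ell<\ell_0(\beta),\quad0<c<1,\quad0<r<2\alpha\}.$$
*Then the scheme converges. In particular, $x_n\to P_\Gamma x_0$ in norm under (H).*

*Proof.* The relaxed mappings are nonexpansive [21], and their residuals are $\gamma_n(I-T)$. By compactness, the constants in the proof of Theorem 1 can be chosen independently of $n$. To verify (iii) of Lemma 3, pass to a subsequence along which the parameters converge, and use the last inequality of Lemma 1 before applying demiclosedness. □

A constraint set can be moved into the target space, which makes Theorem 4 available for every solvable problem.

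**Corollary 2.** *For $1\le i\le N$, let $A_i$ be a nonzero bounded linear operator from $H_1$ into a Hilbert space, let $Q_i$ be a closed convex subset of that space, and let $\omega_i>0$. Suppose that $\Gamma=\bigcap_iA_i^{-1}Q_i\ne\emptyset$, and put $B=\sum_i\omega_iA_i^*(I-P_{Q_i})A_i$. If $0<\lambda\|\sum_i\omega_iA_i^*A_i\|<13/2$, then the scheme*
$$\begin{cases}
z_n=x_n-\lambda Bx_n,\\
x_{n+1}=a_nx_0+(1-a_n)\big[x_n-\frac\lambda{13}(11Bx_n+2Bz_n)\big]
\end{cases}\tag{16}$$
*converges from every $x_0\in H_1$. The constant $13/2$ cannot be increased.*

*Proof.* Apply Theorem 4 with $Ax=(\sqrt{\omega_i}A_ix)_i$, $Q=\prod_i\sqrt{\omega_i}Q_i$, $\beta=11/13$, and $c=1$. □

The choice $(A_1,Q_1)=(I,C)$, $(A_2,Q_2)=(A,Q)$ covers the original SFP. The choice $A_i=I$, $\sum\omega_i=1$ gives a simultaneous projection method whose two sweeps carry any total relaxation below $13/2$. Two sweeps of the classical method with a constant relaxation parameter must keep this total below $4$.

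Without damping, the proof of Theorem 3 needs no objective function.

**Corollary 3.** *Let $U\colon H_1\to H_1$ be nonexpansive with $\Gamma=\mathrm{Fix}(U)\ne\emptyset$, and put $G=\lambda(I-U)$ with $\lambda>0$. If $2\theta\lambda<1$ and $(2\beta-1)\lambda<1$, then the scheme*
$$x_{n+1}=a_nx_0+(1-a_n)\big[x_n-\beta Gx_n-\theta G(x_n-Gx_n)\big]$$
*converges. For $\beta=3/4$, every $\lambda\in(0,2)$ is allowed.*

*Proof.* The mapping $G$ satisfies (4) with $L=\ell=2\lambda$, and (11) holds with $c=1$. Then $\kappa=0$, so (12) uses only (4) and gives $\|g_0\|^2-\|g_2\|^2\ge\varepsilon\|e\|^2$. For $p\in\Gamma$, (4) also gives
$$\|x-p\|^2-\|x^+-p\|^2\ge\tfrac2\ell\big(\beta\|g_0\|^2+\theta\|g_1\|^2\big)+2\theta\langle g_0,g_1\rangle-\|\beta g_0+\theta g_1\|^2.$$
When $g_1=g_0$, this quadratic form equals $(2/\ell+2\theta-1)\|g_0\|^2$, and the coefficient is positive. Hence the form is at least $\varepsilon\|g_0\|^2-K\|e\|^2$. Apply Lemma 3 with $R_n(x)=\|Gx\|$ and with $W$ a large multiple of $\|Gx\|^2$. Condition (iii) is the demiclosedness of $I-U$. □
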